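# Local Balance and Uniform Dose-Response Inference with Unpenalized Distance Covariance Optimal Weights

Claude

*Autonomous unpublished manuscript*

**Abstract.** Distance covariance optimal weights adjust for confounding of a continuous treatment by solving one quadratic program, with no propensity model and no penalty. The existing distribution theory requires a penalty, an outcome model, or convergence of the weights, and does not cover this procedure. We analyse the finite-sample program directly. Our main result is that minimizing the global criterion balances the covariates locally: in all treatment windows of the widths used for smoothing, simultaneously, the imbalance is polynomially smaller than the sampling error. Under overlap and smoothness conditions, this holds in every covariate dimension, with or without covariate shift. The resulting dose-response estimator is asymptotically normal, attains the optimal uniform rate, and admits asymptotically exact simultaneous confidence bands. Outcome augmentation has no first-order effect on it. With two or more continuous covariates, these conclusions hold although the weights do not converge to the oracle weights and the oracle variance formula is too small. The proof perturbs the observed doses by a reversible random move that leaves the law of the sample unchanged.

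*Keywords:* causal inference, average dose-response function, balancing weights, confidence bands, exchangeable pairs, covariate shift

## 1 Introduction

The average dose-response function (ADRF) gives the mean outcome that a population would have at each level of a continuous treatment. Estimating it from observational data requires adjustment for confounding at every dose. The classical adjustment uses the generalized propensity score (Hirano and Imbens, 2004). Pointwise and uniform inference are available for doubly robust estimators whose nuisance functions converge quickly enough (Kennedy et al., 2017; Takatsu and Westling, 2025). They are also available for sieve weights that consistently estimate the inverse score (Ai, Huang and Zhang, 2026). For stochastic interventions, Sengupta and Imai (2026) obtain inference by balancing a fixed basis within dose bins.

Huling, Greifer and Chen (2024) introduced distance covariance optimal weights (DCOW), which minimize a measure of dependence between treatment and covariates. They proved consistency of the resulting estimator. Their rate and distributional results add a penalty or an outcome model, although they report that penalization is rarely needed in practice. Cheng and Chen (2026) extended DCOW to a target population in which only covariates are observed. They proved that approximate minimizers within a Sobolev class converge to the oracle weights, and they obtained asymptotic normality by assuming that nuisance estimation is negligible. They left open both quantitative rates and the connection with the finite-sample program that is actually solved.

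The difficulty is that the criterion is global in the dose, while the estimator uses a window of width $h\to0$. A small criterion value does not prevent the remaining discrepancy from concentrating in that window. With three or more continuous covariates and $h\asymp n^{-1/5}$, the bias bound supplied by the criterion value is of larger order than the standard error.

This paper has three results. First, the solution of the finite-sample program is balanced locally, uniformly over doses and bandwidths (Theorem 1). The covariates may have any dimension and may be discrete, continuous or mixed.

Second, with $p\ge2$ continuous covariates, the minimum of the criterion has exact order $n^{-1-1/p}$, and the weights stay away from the oracle weights in every dose interval (Theorem 2). Thus convergence of the weights cannot be the justification for the method.

Third, local balance yields asymptotic normality, the optimal uniform rate and simultaneous confidence bands for the estimator of Cheng and Chen, with or without augmentation (Theorem 3).

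Several ingredients are borrowed. The kernel form of distance covariance is due to Sejdinovic et al. (2013). Exchangeable pairs come from Stein (1986), and self-improving moment bounds from random matrix theory (Erdős, Knowles and Yau, 2013). Inference conditional on non-convergent weights parallels the analysis of matching by Abadie and Imbens (2006). The new step is to use a law-preserving move of the doses to prove local regularity of an optimizer.

## 2 Notation and problem setup

We observe $n$ independent source units $(X_i,A_i,Y_i)$. The covariates lie in a compact set $\mathcal X\subset\mathbb R^p$, and the dose lies in $[0,1]$. Let $P$ be the law of $Z_i=(X_i,A_i)$. Its marginals are $P_X$ and $\Pi$, the density of $\Pi$ is $f_A$, and the conditional dose density is $p_S(a\mid x)$.

The target covariate law is $Q$. We allow two sampling schemes: an independent target sample of size $n_T\gtrsim n$, or the single-population case, in which the target sample is $X_1,\dots,X_n$. The empirical laws are $P_n$, $\Pi_n$ and $\hat Q$. Put
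$$\nu_0=Q\otimes\Pi,\qquad \nu=\hat Q\otimes\Pi_n,\qquad w^*=d\nu_0/dP .$$
We write $Pg=\int g\,dP$, and we call the covariates and doses of both samples the *design*.

Let $\mathcal H$ consist of the restrictions to $\mathcal X$ of the Sobolev space $H^{(p+1)/2}(\mathbb R^p)$. Since $(p+1)/2>p/2$, it is a Banach algebra of continuous functions that contains the constants. Its norm is $\|\cdot\|$. We identify a function $V(x,a)$ with the map $a\mapsto V(a)=V(\cdot,a)\in\mathcal H$, write $\dot V$ for its derivative, and set
$$\|\dot V\|_2^2=\int_0^1\|\dot V\|^2da,\qquad \|V\|_{\mathbb H}^2=\int_0^1\|V\|^2da+\|\dot V\|_2^2 .$$
Inference concerns a compact interval $\mathcal A_0\subset(0,1)$.

### 2.1 Identification and regularity

Let $\mu^*(x,a)=E(Y\mid X=x,A=a)$ and $\varepsilon_i=Y_i-\mu^*(Z_i)$. Under consistency, ignorability and transportability, the target ADRF is $\theta(a)=Q\mu^*(\cdot,a)$ (Cheng and Chen, 2026). Fix constants $M$ and $\delta>0$.

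**Assumption 1 (Overlap).** $\delta\le w^*\le M-\delta$.

**Assumption 2 (Dose assignment).** The map $a\mapsto\ell(\cdot,a)=\log p_S(a\mid\cdot)$ is twice continuously differentiable from $[0,1]$ to $\mathcal H$.

Neither covariate law needs a density, and $dQ/dP_X$ need not be smooth.

### 2.2 The weights and the two-sample local polynomial estimator

For $w\in\mathbb R^n$, let $P_n^w=n^{-1}\sum_iw_i\delta_{Z_i}$. Let $\phi_w,\phi_T,\phi_A$ be the characteristic functions of $P_n^w,\hat Q,\Pi_n$, and let $\omega_d(t)=\Gamma\{(d+1)/2\}\pi^{-(d+1)/2}|t|^{-d-1}$. The criterion of Cheng and Chen is
$$
\begin{aligned}
D_N(w)={}&\iint\big|\phi_w(t,s)-\phi_T(t)\phi_w(0,s)-\phi_w(t,0)\phi_A(s)+\phi_T(t)\phi_A(s)\big|^2\omega_p(t)\omega_1(s)\,dt\,ds\\
&+\int|\phi_w(t,0)-\phi_T(t)|^2\omega_p(t)\,dt+\int|\phi_w(0,s)-\phi_A(s)|^2\omega_1(s)\,ds .
\end{aligned}
$$
The weights $\hat w$ solve
$$\min_w D_N(w)\quad\text{subject to}\quad \sum_iw_i=n,\quad 0\le w_i\le M. \tag{1}$$
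Write $D=D_N(\hat w)$ and $\Delta=P_n^{\hat w}-\nu$.

Let $l_i(a)=n^{-1}L_a(A_i)$ be the usual local linear smoothing weights at $a$, with kernel $K$ and bandwidth $h$. Given a working regression $\hat\mu$, the two-sample local polynomial (TSLP) estimator is
$$\hat\theta(a)=\sum_il_i(a)\big[\hat w_i\{Y_i-\hat\mu(Z_i)\}+\hat Q\hat\mu(\cdot,A_i)\big].$$
The unaugmented estimator has $\hat\mu=0$.

## 3 Properties of the weighting criterion

### 3.1 Why local balance matters

Substituting $Y_i=\mu^*(Z_i)+\varepsilon_i$ gives the identity
$$\hat\theta(a)=\sum_il_i(a)\theta(A_i)+\sum_il_i(a)\hat w_i\varepsilon_i+\Delta\{L_a(\mu^*-\hat\mu)\}+\sum_il_i(a)(\hat Q-Q)\mu^*(\cdot,A_i). \tag{2}$$
The third term is the residual confounding. It involves a test function concentrated in a window, which motivates the following definition.

**Definition 1 (Local imbalance).** $\operatorname{Imb}(a,h)$ is the supremum of $|\Delta(V)|$ over all Lipschitz $V:[0,1]\to\mathcal H$ that vanish outside $[a-h,a+h]$ and satisfy $\|V\|\le h^{-1}$ and $\|\dot V\|\le h^{-2}$.

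The oracle weights typically leave an imbalance of order $(nh)^{-1/2}$, which is also the order of the second term in (2).

### 3.2 Hilbert-space form

Define the kernel
$$k(x,x')=1+\int\{e^{it\cdot x}-\phi_T(t)\}\overline{\{e^{it\cdot x'}-\phi_T(t)\}}\,\omega_p(t)\,dt,\qquad k_x=k(x,\cdot),$$
and put
$$m_w=\frac1n\sum_iw_ik_{X_i},\qquad F_w(a)=\frac1n\sum_i(w_ik_{X_i}-m_w)1(A_i\le a).$$

**Proposition 1.** *The reproducing kernel Hilbert space of $k$ is $\mathcal H$, and the two norms are equivalent with constants depending only on $\mathcal X$. In the norm given by $k$, every feasible $w$ satisfies*
$$D_N(w)=\|m_w-1\|^2+2\int_0^1\|F_w(a)\|^2da .$$
*Almost surely, $D_N$ is strictly convex on the feasible set, so (1) has a unique solution.*

The proof is in Supplementary Section A. The proposition gives the worst-case bound $\operatorname{Imb}(a,h)\lesssim D^{1/2}h^{-3/2}$.

## 4 Optimization weights

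### 4.1 Local balance

Set
$$\gamma_p=\frac15+\frac1{10(p+3)},\qquad \kappa_p=\frac1{5(p+3)^2}.$$

**Theorem 1 (Local balance).** *Under Assumptions 1 and 2, for every $p\ge1$,*

*(a)* $\displaystyle\sup_{a\in\mathcal A_0}E\sup_{n^{-1/4}\le h\le1}nh\operatorname{Imb}(a,h)^2=O(n^{-2\kappa_p})$;

*(b)* $\displaystyle\sup_{a\in\mathcal A_0}\ \sup_{n^{-\gamma_p}\le h\le1}\sqrt{nh}\,\operatorname{Imb}(a,h)=O_p(n^{-\kappa_p})$.

*Both statements also hold for any feasible weights whose criterion value is within $n^{-2}$ of the minimum.*

The proof is in Supplementary Sections B and C. We move some doses at random, in a way that preserves the law of the sample, and keep the weights fixed. The move smooths the discrepancy along the dose axis, so a local imbalance would make the criterion fall. But the minimum has the same distribution before and after the move. The imbalance is therefore bounded by the noise that the move creates, and re-optimization removes all but a vanishing fraction of that noise.

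### 4.2 The weights do not converge

**Theorem 2 (Criterion value and non-convergence).** *Suppose also that $p\ge2$, that $P_X$ has a density bounded above and away from zero on $\mathcal X=[0,1]^p$, and that the two samples are independent. Then $n^{1+1/p}D$ is bounded away from zero and infinity in probability. For every nondegenerate interval $I\subset[0,1]$,*
$$\mathcal R_I=\frac1n\sum_{i:A_i\in I}\{\hat w_i-w^*(Z_i)\}^2$$
*is bounded away from zero in probability.*

The proof is in Supplementary Section D. There is no conflict with Theorem 1 of Cheng and Chen, which concerns minimizers within a Sobolev class. The result shows that their conclusion does not extend to (1). It also shows that the worst-case bound on $\sqrt{nh}\operatorname{Imb}(a,h)$ has order $n^{-1/(2p)}/h$, which diverges at $h=n^{-1/5}$ when $p\ge3$.

## 5 Asymptotic properties of the TSLP estimator

**Assumption 3 (Outcome).** The map $a\mapsto\mu^*(\cdot,a)$ is twice continuously differentiable into $\mathcal H$. The errors satisfy $\sigma^2(Z)=E(\varepsilon^2\mid Z)\ge\delta$ and $E(e^{\delta|\varepsilon|}\mid Z)\le2$.

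**Assumption 4 (Smoother and working regression).** $K$ is a symmetric Lipschitz probability density supported on $[-1,1]$. As a map from $[0,1]$ to $\mathcal H$, $\hat\mu$ has supremum norm and Lipschitz constant $O_p(1)$.

The working regression may be misspecified, may be fitted to the same data, and need not converge.

For standard errors, partition $\mathcal X\times[0,1]$ by cubes of side $n^{-1/(2p+2)}$. Let $\hat\varepsilon_i$ be $Y_i$ minus the mean outcome in its cube. Any residuals satisfying (17) below may be used instead. Put
$$\operatorname{se}(a)^2=\sum_il_i(a)^2\hat w_i^2\sigma^2(Z_i),\qquad \widehat{\operatorname{se}}(a)^2=\sum_il_i(a)^2\hat w_i^2\hat\varepsilon_i^2 .$$
Let $g_1,\dots,g_n$ be independent standard normal variables. Let $\hat c_\alpha$ be the $(1-\alpha)$ quantile, given the data, of
$$\sup_{a\in\mathcal A_0}\Big|\sum_il_i(a)\hat w_i\hat\varepsilon_ig_i\Big|\Big/\widehat{\operatorname{se}}(a).$$
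Computing this quantile does not require solving (1) again.

**Theorem 3 (Pointwise and uniform inference).** *Under Assumptions 1–4, for every $p\ge1$, the following hold.*

*(a) If $n^{-1/4}\le h=O(n^{-1/5})$ and $a\in\mathcal A_0$, then $\widehat{\operatorname{se}}(a)\asymp(nh)^{-1/2}$ with probability tending to one, and*
$$\frac{\hat\theta(a)-\theta(a)-\tfrac12h^2\theta''(a)\int u^2K(u)\,du}{\widehat{\operatorname{se}}(a)}\rightsquigarrow N(0,1).$$

*(b) If $n^{-\gamma_p}\le h\le n^{-1/10}$, then*
$$\sup_{a\in\mathcal A_0}\Big|\hat\theta(a)-\sum_il_i(a)\{\theta(A_i)+\hat w_i\varepsilon_i\}\Big|=O_p\{n^{-\kappa_p}(nh)^{-1/2}\},$$
*and* $\sup_{\mathcal A_0}|\hat\theta-\theta|=O_p\{h^2+\sqrt{\log n/(nh)}\}$.

*(c) If $h\ge n^{-\gamma_p}$ and $nh^5\log n\to0$, then*
$$\Pr\big\{|\hat\theta(a)-\theta(a)|\le\hat c_\alpha\widehat{\operatorname{se}}(a)\ \text{for all }a\in\mathcal A_0\big\}\to1-\alpha .$$

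The proof is in Supplementary Section E. With $h\asymp(\log n/n)^{1/5}$, part (b) gives the rate $(\log n/n)^{2/5}$, which is optimal even without confounding (Stone, 1982). The expansion in (b) does not involve $\hat\mu$. This agrees with the simulations of Cheng and Chen, in which the augmented and unaugmented estimators nearly coincide in large samples.

The computed weights are needed in the standard error. The asymptotic variance with the true weights and true regression is
$$v^*(a)=E\{w^*(Z)^2\sigma^2(Z)\mid A=a\}\,f_A(a)^{-1}\textstyle\int K^2 .$$

**Corollary 1 (Variance inflation).** *Under the conditions of Theorems 2 and 3(a), for every nondegenerate interval $I\subset\mathcal A_0$, the quantity $\int_I\{nh\operatorname{se}(a)^2-v^*(a)\}\,da$ is positive and bounded away from zero in probability.*

## 6 Discussion

Unpenalized DCOW support valid inference on the whole dose-response curve because they are locally balanced, even when they do not estimate the oracle weights. The cost is a constant factor in the variance, which the standard error above accounts for.

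The results have limits. The cap $M$ is fixed, overlap is two-sided, doses are interior, and the generalized propensity score is smooth, although it is never estimated. We have not optimized $\gamma_p$ or $\kappa_p$, and we have not examined finite-sample coverage. We also do not identify a limit for $nh\operatorname{se}(a)^2$; the intervals do not require one.

---

# SUPPLEMENTARY MATERIAL

Constants may depend on the distributions, $M$, $K$ and $\mathcal A_0$. Inner products in $\mathcal H$ are those given by $k$. By Proposition 1, suprema over balls can be bounded using the deterministic Sobolev norm.

## A The criterion

### A.1 Proof of Proposition 1

For a signed measure $\rho$ on $\mathcal X$,
$$\iint k\,d\rho\,d\rho=\rho(\mathcal X)^2+\int|\hat\rho-\rho(\mathcal X)\phi_T|^2\omega_p .$$
The squared dual Sobolev norm of $\rho$ is equivalent to $N^2=\int|\hat\rho(t)|^2(1+|t|)^{-p-1}dt$. The triangle inequality gives $N^2\lesssim\iint k\,d\rho\,d\rho$.

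For the converse, take a smooth cutoff $\psi$ equal to one on $\mathcal X$. Then $|\rho(\mathcal X)|=|\rho\psi|\lesssim N$. For $|t|\le1$,
$$|\hat\rho(t)-\rho(\mathcal X)\phi_T(t)|=\big|\rho[\psi\{e^{it\cdot x}-\phi_T(t)\}]\big|\lesssim|t|N,$$
and $|t|^2\omega_p(t)$ is integrable near zero. On $|t|>1$ use the triangle inequality again. The two quadratic forms are thus equivalent, and the first claim follows from the inclusion theorem of Aronszajn (1950).

Integrating $k$ against $\hat Q$, and applying Lemma 1 of Székely, Rizzo and Bakirov (2007), gives
$$\langle1,g\rangle=\hat Qg,\qquad\|k_x-k_{x'}\|^2=2|x-x'|. \tag{3}$$
Hence $\|m_w-1\|^2$ is the covariate energy term of $D_N$.

Next, $F_w(a)$ embeds a measure $\rho_a$ on $\mathcal X$ that vanishes for $a<0$ and $a\ge1$. The Fourier–Stieltjes transform of $a\mapsto\rho_a(\mathcal X)$ is $\phi_w(0,s)-\phi_A(s)$. That of $a\mapsto\hat\rho_a(t)-\rho_a(\mathcal X)\phi_T(t)$ is the expression in the first integral of $D_N$. Plancherel's theorem in $a$ shows that the other two terms sum to $2\int\|F_w\|^2$.

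Thus $D_N(w)=\|e(w)\|^2$ for the affine map $e(w)=(m_w-1,\sqrt2F_w)$. When the doses are distinct, $m_w$ and the jumps of $F_w$ determine $w$, so $e$ is injective. ∎

### A.2 Optimality conditions

Write $m,F,e$ for the values at $\hat w$. Put $R=D^{1/2}$ and $v_i=\hat w_ik_{X_i}-m$. By (3),
$$\Delta(V)=\int\langle V,dF\rangle+\langle m-1,\Pi_nV\rangle,\qquad\int\langle V,dF\rangle=-\int\langle\dot V,F\rangle\,da. \tag{4}$$
In particular, $|\Delta(V)|\lesssim R\|V\|_{\mathbb H}$. By convexity,
$$\langle e,e(w)\rangle\ge D\quad\text{for every feasible }w. \tag{5}$$

Let
$$U_0(a)=m-1+2\int_0^1F(b)\{1(a\le b)-\Pi_n[0,b]\}\,db .$$
Direct expansion gives $\langle e,e(w)\rangle=P_n^wU_0$ and $\nu U_0=0$. By (5), $\hat w$ minimizes the linear function $P_n^wU_0$. So there is a threshold $c$, with $|c|\le\max_i|U_0(Z_i)|$, such that $\hat w_i=0$ when $U_0(Z_i)>c$ and $\hat w_i=M$ when $U_0(Z_i)<c$. The *potential* $U=U_0-c$ satisfies
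$$\dot U=-2F,\qquad\|U\|_{\mathbb H}\lesssim R,\qquad\Delta(U)=D .$$

Assumption 1 gives $\{\hat w_i-w^*(Z_i)\}U(Z_i)\le-\delta|U(Z_i)|$. Writing $\zeta=P_n^{w^*}-\nu$, we obtain for every $g\ge0$
$$\Delta(gU)+\delta P_n(g|U|)\le\zeta(gU). \tag{6}$$

## B Preliminary bounds

Write $S\prec b$ if $(E|S|^q)^{1/q}\le C_{q,\epsilon}n^\epsilon b$ for all $q$ and all $\epsilon>0$, uniformly in any indices. This relation is preserved by products, conditional expectations, and maxima over polynomially many indices. We use four standard facts.

**(T1)** Suppose $\xi_i$ are independent random elements of a Banach space, with $\|\xi_i\|\le b$. Then the $L^q$ norm of $\|\sum\xi_i\|$ is at most $C_q(E\|\sum\xi_i\|+b)$ (Ledoux and Talagrand, 1991, Theorem 6.20). For centred elements of a Hilbert space, $E\|\sum\xi_i\|\le(\sum E\|\xi_i\|^2)^{1/2}$.

**(T2)** Suppose $\psi(z,\cdot)$ is 1-Lipschitz, $\varsigma_i$ are independent random signs, and $\operatorname{pen}$ is deterministic. Symmetrization and contraction (Meir and Zhang, 2003) give
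$$E\sup_V\big[(P_n-P)\psi\{Z,V(Z)\}-\operatorname{pen}(V)\big]\le E\sup_V\Big[\frac2n\sum_i\varsigma_iV(Z_i)-\operatorname{pen}(V)\Big].$$

**(T3)** With independent samples, $\nu$ is an average of empirical measures of $\min(n,n_T)$ independent draws from $\nu_0$ (Hoeffding, 1963, Section 5). In the single-population case this holds with $\lfloor n/2\rfloor$ draws, up to a signed measure of total variation at most $2/n$. Jensen's inequality therefore transfers moment bounds to $\nu-\nu_0$.

**(T4)** Let $g$ be a function of independent random signs, and let $g^{(i)}$ be its value with the $i$th sign reversed. For $q\ge2$, $E|g-Eg|^q\le C_qE\{\sum_i(g-g^{(i)})^2\}^{q/2}$ (Boucheron et al., 2005, Theorem 2).

In Sections B and C, $h$ is either $n^{-1/4}$ or $n^{-\gamma_p}$, and $a_0\in\mathcal A_0$ is fixed. Let $\eta\in(0,1)$ be the absolute constant chosen in Lemma 4. Define
$$\tau(a)=\{h^2+\eta^2(a-a_0)^2\}^{1/2},\qquad\|V\|_\tau^2=\int_0^1(\|V\|^2+\tau^2\|\dot V\|^2)\,da,$$
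$$B=\sup_{\|V\|_\tau\le1}\int\langle V,dF\rangle .$$
Our goal is to bound $B$. Put
$$\varrho=n^{-1/(2p+6)},\qquad r=\varrho^{1/(p+3)},\qquad k_Q=\int k_x\,dQ(x).$$
The letter $W$ denotes a nonnegative variable with $W\prec n^{-1/2}$, which may change from line to line.

**Lemma 1.** *(i) We have $\|k_Q-1\|\le W$ and*
$$|(P_n-P)V|+|(\nu-\nu_0)V|+|\zeta V|\le W\|V\|_\tau\quad\text{for all }V.$$

*(ii) Let $P_n^\circ$ be the empirical law of $n$ independent draws from $P^\circ\lesssim P$. The suprema over $\|V\|_{\mathbb H}\le1$ of $|(P_n^\circ-P^\circ)|V||$ and $|(P_n^\circ-P^\circ)(|V|/\tau)|$ are $\prec n^{-1/2}$ and $\prec(nh)^{-1/2}$, respectively.*

*(iii) There is $S\prec1$ such that $|\Delta(V)|\le(B+SR)\|V\|_\tau$ for all $V$.*

*Proof.* The Sobolev inequality on an interval of length comparable to $\tau(a)$ gives $\|V(a)\|\lesssim\tau(a)^{-1/2}\|V\|_\tau$. Also,
$$\int_0^1\tau^{-1/2}\lesssim1,\qquad\int_0^1\tau^{-1}\lesssim\log n,\qquad\int_0^1\tau^{-2}\lesssim h^{-1}.$$
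For (i), apply (T1) and (T3) to point evaluations in the dual Hilbert space. For (ii), (T2) bounds the means by $Cn^{-1/2}$ and $C(n^{-1}\int\tau^{-2})^{1/2}$; then apply (T1). Part (iii) follows from (4) with $S=C\Pi_n\tau^{-1/2}$. ∎

**Lemma 2.** *We have $R\prec\varrho n^{-1/2}$, $P|U|\prec\varrho/n$, and*
$$P(|U|/\tau)\lesssim h^{-1/2}R\,(B+W). \tag{7}$$

*Proof.* Taking $g=1$ in (6) and using Lemma 1 gives $D\le\zeta U$ and $P|U|\le RW$.

Partition $\mathcal X\times[0,1]$ by cubes of side $b=n^{-1/(p+3)}$. On cubes of $P$-mass at least $b^{p+2}$, let $V^\circ$ be the $P$-average of $V$. On the other cubes, which have total mass $O(b)$, let $V^\circ=0$.

By (3), the functional $V\mapsto V(z)-V^\circ(z)$ has squared $\mathbb H$-dual norm $O(b)$ on retained cubes and $O(1)$ elsewhere. By (T1) and (T3),
$$\sup_{\|V\|_{\mathbb H}\le1}|\zeta(V-V^\circ)|\prec(b/n)^{1/2},\qquad\max_{\text{retained }C}\frac{|\zeta(C)|}{P(C)}\prec(nb^{p+2})^{-1/2}=b^{1/2}.$$
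The quantity $|\zeta U^\circ|$ is at most this maximum times $P|U|$. Dividing $R^2\le\zeta(U-U^\circ)+\zeta U^\circ$ by $R$ gives $R\prec(b/n)^{1/2}=\varrho n^{-1/2}$. The bound on $P|U|$ follows.

Finally, $\|U/\tau\|_\tau\lesssim h^{-1/2}R$. Taking $g=1/\tau$ in (6) and applying Lemma 1 gives (7). ∎

In particular, $\|m-k_Q\|\le W$.

## C Proof of Theorem 1

### C.1 A move that preserves the law of the sample

Use the coordinate $y$ defined by
$$a=t(y)=a_0+(h/\eta)\sinh(\eta y),\qquad\text{so that}\qquad t'(y)=\tau(a).$$
For $s\in[1,2]$, let $a^\pm=t(y\pm s)$. Then $|a^\pm-a|\asymp\tau(a)\asymp\tau(a^\pm)$ and $\partial a^\pm/\partial a\asymp1$.

Fix a smooth $\chi$ with values in $[0,1]$, supported in $(0,1)$ and equal to one near $\mathcal A_0$. Define
$$j_0(a,a')=\frac1{\tau(a)|a'-a|},\qquad j_x(a,a')=\chi(a)\chi(a')\,e^{\{\ell(x,a')-\ell(x,a)\}/2}\,j_0(a,a').$$
Let $\lambda=c_0h^2$, where $c_0$ is a small constant. Independently for each $i$, move $A_i$ to $A_i^\pm$ with probability element $\lambda j_{X_i}(A_i,A_i^\pm)\,ds$, and otherwise leave it in place. Call the result $\tilde A_i$. The probability of moving is at most $C\lambda/\tau(A_i)^2\le1$.

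Given $X_i=x$, the probability element of a move from $a$ to $a^\pm$ is
$$\lambda\,\chi(a)\chi(a^\pm)\{p_S(a\mid x)\,p_S(a^\pm\mid x)\}^{1/2}\,|a^\pm-a|^{-1}\,dy\,ds .$$
This is unchanged when the move is reversed. Hence $(A_i,\tilde A_i)$ is exchangeable given $X_i$, and the moved design has the same law as the original.

A tilde marks quantities obtained by solving (1) for the moved design. We write $E_*$ for expectation given the original design.

Extend functions of $a$ as constants outside $[0,1]$, and set
$$GV(x,a)=\sum_\pm\int_1^2j_x(a,a^\pm)\{V(x,a^\pm)-V(x,a)\}\,ds .$$
Define $G_0$ in the same way with $j_0$, and let $G_1=G-G_0$. By the symmetry above, $G$ is self-adjoint on $L^2(P)$, and $G_0$ is self-adjoint on $L^2(\mathbb R,da)$.

**Lemma 3.** *We have*
$$\|G_0V\|_\tau\lesssim h^{-1}\|\dot V\|_2,\qquad\|G_1V\|_\tau\lesssim\|\dot V\|_2,\qquad\|\Pi G_0V\|\lesssim\|\dot V\|_2,\qquad|Gw^*|\lesssim1 .$$

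*Proof.* Fix $s$ and a sign, and let $d(a)=\{V(a^\pm)-V(a)\}/|a^\pm-a|$. Up to sign, this is an average of $\dot V$. A point $b$ lies between $a$ and $a^\pm$ only for $a$ in a set of length $O\{\tau(b)\}$. Hence $\int\|d\|^2\lesssim\|\dot V\|_2^2$. Differentiating gives
$$\tau\|\dot d(a)\|\lesssim\|\dot V(a^\pm)\|+\|\dot V(a)\|+\|d(a)\|.$$
Thus $\|d\|_\tau\lesssim\|\dot V\|_2$. The integrand of $G_0V$ is $d/\tau$, which proves the first bound.

The integrand of $G_1V$ is $(N/\tau)d$, where
$$N(a)=\chi(a)\chi(a^\pm)e^{\{\ell(a^\pm)-\ell(a)\}/2}-1\in\mathcal H .$$
If $\chi(a)\chi(a^\pm)\ne1$, then $\tau(a)\gtrsim1$. Assumption 2 therefore gives $\|N\|\lesssim\tau$ and $\|\dot N\|\lesssim1$ on $[0,1]$. Since $\mathcal H$ is an algebra, multiplication by $N/\tau$ is bounded for $\|\cdot\|_\tau$. This proves the second bound.

Suppose $g$ is bounded on $\mathbb R$ and $C^2$ on $[0,1]$. Then $G_0g$ is bounded. Indeed, when $a^\pm\in[0,1]$ the two difference quotients cancel up to $O(\tau)$, and otherwise $\tau\gtrsim1$.

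Apply this to $f_A$, extended by zero. Since $G_0f_A$ has bounded support and $\Pi G_0V=\int\{V-V(0)\}G_0f_A\,da$, the third bound follows. Apply it also to
$$w^*(x,\cdot)=\frac{dQ}{dP_X}(x)\,\frac{f_A}{p_S(\cdot\mid x)} .$$
This function is uniformly Lipschitz, so $G_1w^*$ is bounded as well. ∎

### C.2 The move dissipates local imbalance

**Lemma 4.** *If $\eta$ is a small enough absolute constant, then $-\int\langle G_0U,dF\rangle\ge cB^2$ for a constant $c>0$.*

*Proof.* Let $T_{a,s}$ be the piecewise linear function that equals one at $a$ and zero outside $(a^-,a^+)$. Since $\dot U=-2F$ on all of $\mathbb R$, integration by parts gives
$$G_0U(a)=-\frac2{\tau(a)}\int_1^2\!\!\int T_{a,s}\,dF\,ds .$$
Let $\Phi$ be the measure $\tau^{-1/2}dF$, expressed in the coordinate $y$. Then
$$-\int\langle G_0U,dF\rangle=2\int_1^2\!\!\iint\mathcal K_s(y,y')\,\langle d\Phi(y),d\Phi(y')\rangle\,ds,$$
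where
$$\mathcal K_s(y,y')=\{t'(y')/t'(y)\}^{1/2}\,T_{t(y),s}\{t(y')\}.$$

First replace $\mathcal K_s$ by $(1-|y'-y|/s)_+$. The Fourier transform of the resulting convolution kernel is
$$\int_1^2\frac{2(1-\cos s\xi)}{s\xi^2}\,ds\ \gtrsim\ \frac1{1+\xi^2}.$$
So this kernel contributes at least $c_1\|\Phi\|^2_{H^{-1}(\mathbb R;\mathcal H)}$, with $c_1$ absolute.

Let $\mathcal E_s$ be the difference between the two kernels, and put $v=y'-y$. For $0\le v\le s$,
$$\mathcal K_s=\Big(1-\frac vs\Big)\Big\{\frac{t'(y+v)}{t'(y)}\Big\}^{1/2}\frac{\int_0^1t'\{y+v+z(s-v)\}\,dz}{\int_0^1t'(y+zs)\,dz},$$
and a mirror formula holds for $-s\le v\le0$. Moreover,
$$t'(y+v)/t'(y)=\cosh\eta v+\tanh\eta y\,\sinh\eta v,$$
which is $1+O(\eta)$ in $C^2$ on $|v|\le2$, uniformly in $y$ and $h$.

Therefore $\mathcal E_s$ is continuous, vanishes for $|v|\ge s$, and has $C^2$ norm $O(\eta)$ on each of the two strips. Its first derivatives are $O(\eta)$. Its mixed derivative $\partial_y\partial_{y'}\mathcal E_s$ is an $O(\eta)$ function on the strips, plus measures of density $O(\eta)$ on the lines $v=0,\pm s$. By Schur's test, each of these four kernels defines an operator of norm $O(\eta)$ on $L^2(\mathbb R;\mathcal H)$.

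Write $\Phi=g_0+g_1'$ with $\|g_0\|_{L^2}^2+\|g_1\|_{L^2}^2=\|\Phi\|_{H^{-1}}^2$. Mollifying and integrating by parts bounds the contribution of $\mathcal E_s$ by $C\eta\|\Phi\|_{H^{-1}}^2$. Choose $\eta$ so that $C\eta\le c_1/2$.

It remains to show that $B\lesssim\|\Phi\|_{H^{-1}}$. Since $\tau\asymp1$ near the endpoints, any $V$ extends to $\mathbb R$ with comparable $\|\cdot\|_\tau$ norm. The function $\psi=(\tau^{1/2}V)\circ t$ then satisfies $\|\psi\|_{H^1}\lesssim\|V\|_\tau$ and $\int\langle V,dF\rangle=\int\langle\psi,d\Phi\rangle$. ∎

### C.3 The main inequality

**Lemma 5.** *There are nonnegative variables $S_1\prec rn^{-1/2}$ and $S_2\prec r/n$ such that*
$$B^2\le Ch^{-2}(D-E_*\tilde D)+E_*(S_1\tilde B)+S_2. \tag{8}$$

*Proof.* **Step 1: comparison with the old weights.** Define
$$\Lambda(V)=\frac1n\sum_i\langle v_i,V(\tilde A_i)-V(A_i)\rangle .$$
The weights $\hat w$ are feasible for the moved design. With these weights, $m$ is unchanged and $F$ changes by $n^{-1}\sum_iv_i\{1(\tilde A_i\le\cdot)-1(A_i\le\cdot)\}$. Hence (5), applied to the moved design, reads
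$$\tilde D\le\langle\tilde e,e\rangle+\Lambda(\tilde U).$$

Suppose that $\Lambda=\Lambda_a+\Lambda_b$, where $\Lambda_a(V)=-\int\langle\dot V,H\rangle$ for some $H\in L^2([0,1];\mathcal H)$. Write $\|\Lambda_a\|_*=\|H\|_{L^2}$; this is the norm dual to $\|\dot V\|_2$. Then
$$\langle\tilde e,e\rangle+\Lambda_a(\tilde U)=\langle\tilde e,\,e+(0,\sqrt2H)\rangle\le\tfrac12\tilde D+\tfrac12\|e+(0,\sqrt2H)\|^2 .$$
Expanding the square gives
$$\tilde D\le D+2\Lambda_a(U)+2\|\Lambda_a\|_*^2+2\Lambda_b(\tilde U). \tag{9}$$

**Step 2: the conditional mean of $\Lambda$.** Let $\bar V(x,a)=\langle m,V(a)\rangle$. Then
$$E_*\Lambda(V)=\lambda\{P_n^{\hat w}GV-P_nG\bar V\}.$$
Substitute $G=G_0+G_1$, and use $PG\bar V=0$ and $\nu_0GV=P(V\,Gw^*)$. This gives
$$E_*\Lambda(V)=\lambda\int\langle G_0V,dF\rangle+\lambda\Lambda_1(V)+\lambda P(V\,Gw^*),$$
where
$$\Lambda_1(V)=(\Delta+\nu-\nu_0)G_1V-(P_n-P)G_1\bar V-\langle k_Q-m,\Pi G_0V\rangle .$$
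By Lemmas 1–3,
$$\|\Lambda_1\|_*\lesssim B+W. \tag{10}$$

**Step 3: the fluctuation of $\Lambda$.** Partition $\mathcal X$ by cubes of side $r$. On cubes of $P_X$-mass at least $r^{p+1}$, let $k_x^\flat$ be the $P_X$-average of $k_\cdot$. On the other cubes, let $k_x^\flat=0$. By (3), $E\|k_X-k_X^\flat\|^2\lesssim r$. Put $v_i^\flat=\hat w_ik^\flat_{X_i}-k_Q$.

Partition the dose axis into intervals $J$ of length $r$ in the coordinate $y$, so that $|J|\asymp r\tau$. For large $n$, the intervals that meet the support of $\chi$ lie in $[0,1]$. Let $V^\flat$ be the average of $V$ on each $J$, and set
$$\Lambda^\flat(V)=\frac1n\sum_i\langle v_i^\flat,V^\flat(\tilde A_i)-V^\flat(A_i)\rangle .$$
Let $\Lambda_2$ and $\Lambda_3$ be $\Lambda-\Lambda^\flat$ and $\Lambda^\flat$, each minus its conditional mean.

We have $\|V(a)-V^\flat(a)\|\lesssim(r\tau)^{1/2}\|\dot V\|_2$. The $i$th summand of $n(\Lambda-\Lambda^\flat)$ vanishes unless unit $i$ moves. If it moves, the squared dual norm of the summand is at most $C\tau(A_i)(\|v_i-v_i^\flat\|^2+r)$. By conditional independence and (T1),
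$$E_*\|\Lambda_2\|_*^2\lesssim\frac\lambda{n^2}\sum_i\frac{\|k_{X_i}-k_{X_i}^\flat\|^2+\|m-k_Q\|^2+r}{\tau(A_i)}\prec\frac{\lambda r}n. \tag{11}$$

Next, $\Lambda_3(V)=\iint V\xi\,dP_X\,da$, where for $a\in J$
$$\xi(x,a)=\frac1{n|J|}\sum_i\Big\{\frac{\hat w_i1(x\in C_i)}{P_X(C_i)}-\frac{dQ}{dP_X}(x)\Big\}\big\{1(\tilde A_i\in J)-E_*1(\tilde A_i\in J)\big\}.$$
Here $C_i$ is the cube containing $X_i$, and the first fraction is omitted if that cube was discarded.

Only units within distance 2 of $J$ in the coordinate $y$ contribute. Their number is $\prec n\tau$, and each indicator has conditional variance $O(\lambda/\tau^2)$. The sum of these variances is therefore $\prec nh$. Apply (T1) conditionally, for each of the polynomially many pairs consisting of a cube and an interval. This gives
$$\sup|\tau\xi|\prec r^{-p-2}(h/n)^{1/2}.$$

Now use $dP_X\,da\lesssim dP$ and (7) for the moved design. Since $r^{-p-2}\varrho=r$ and $h^2\ge n^{-1/2}$,
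$$|\Lambda_3(\tilde U)|\le S(\tilde B+W),\qquad S\prec r/n\lesssim\lambda rn^{-1/2}. \tag{12}$$

**Step 4: combination.** Take
$$\Lambda_a(V)=\lambda\int\langle G_0V,dF\rangle+\lambda\Lambda_1(V)+\Lambda_2(V),\qquad\Lambda_b(V)=\lambda P(V\,Gw^*)+\Lambda_3(V).$$
Since $E_*\Lambda_2(U)=0$, Lemma 4 and (10) give
$$E_*\Lambda_a(U)\le-c\lambda B^2+C\lambda(B+W)R .$$
Lemma 3, (10) and $\lambda=c_0h^2$ give
$$E_*\|\Lambda_a\|_*^2\le Cc_0\lambda(B^2+h^2W^2)+E_*\|\Lambda_2\|_*^2 .$$
Lemmas 2 and 3 give $P(\tilde U\,Gw^*)\prec\varrho/n$.

Choose $c_0$ so that $Cc_0\le c/4$, and use $CBR\le cB^2/4+C'R^2$. Take $E_*$ in (9), insert (11) and (12), and divide by $\lambda$. Since $\varrho\le r$ and $h^2\le r$, the result is (8). ∎

### C.4 Concentration of the minimum under the move

**Lemma 6.** *If $B\prec\beta$ for a number $\beta\ge n^{-1/2}$, then $D-\tilde D\prec n^{-3/4}h^{3/4}\varrho^{1/2}\beta$.*

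*Proof.* Condition on all covariates and on the unordered pairs $\{A_i,\tilde A_i\}$. By exchangeability, the orders of the pairs are independent random signs. Reversing all of them exchanges $D$ and $\tilde D$, so these two variables have the same conditional mean.

Let the superscript $(i)$ refer to the solution when only $A_i$ is replaced by $\tilde A_i$. By (T4), it suffices to show that
$$n^2\sum_i(D^{(i)}-D)^2\prec n^{1/2}h^{3/2}\varrho\beta^2. \tag{13}$$

Put $d_i=|\tilde A_i-A_i|$ and $u_i=U(\tilde A_i)-U(A_i)\in\mathcal H$. We claim that
$$\frac2n\langle v_i^{(i)},u_i\rangle\le D^{(i)}-D\le\frac2n\langle v_i,u_i\rangle+\frac{Cd_i}{n^2}.$$
For the upper bound, evaluate the modified criterion at $\hat w$. For the lower bound, use $D^{(i)}\ge2\langle e,e^{(i)}\rangle-D$, the identity
$$\langle e,e^{(i)}\rangle=\langle e,e(\hat w^{(i)})\rangle+n^{-1}\langle v_i^{(i)},u_i\rangle,$$
and (5).

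Each modified design has the original law, so $\max_i\|m^{(i)}-k_Q\|\le W$. Hence
$$n|D^{(i)}-D|\lesssim|u_i(X_i)|+|Qu_i|+W\|u_i\|+d_i/n .$$

We have $u_i=-2\int\psi\,dF$, where $\psi(b)=(\tilde A_i-b)_+-(A_i-b)_+$. When unit $i$ moves, $d_i\asymp\tau(A_i)$, so $\int_0^1(\psi^2+\tau^2\dot\psi^2)\lesssim d_i^2$. Therefore $\|u_i\|\lesssim Bd_i$.

Write $U^+(x,a)=|U(x,a)|+Q|U(\cdot,a)|$ and
$$T=\sum_id_i\{U^+(X_i,A_i)+U^+(X_i,\tilde A_i)\}.$$
Then
$$n^2\sum_i(D^{(i)}-D)^2\lesssim BT+(W^2B^2+n^{-2})\sum_id_i^2. \tag{14}$$

To bound $E_*T$, form independent auxiliary points $Z_i^\circ$ as follows. With equal probabilities, keep $X_i$ or replace it by a draw from $Q$. With equal probabilities, use the dose $A_i$, $A_i^+$ or $A_i^-$, where $s$ is uniform on $[1,2]$. Keep $A_i$ if the chosen dose leaves $[0,1]$. The law of $Z_i^\circ$ is $\lesssim P$.

Since $|a^\pm-a|\,j_x(a,a^\pm)\lesssim1/\tau(a)$,
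$$E_*T\lesssim n\lambda\,E_*P_n^\circ(|U|/\tau).$$
Lemma 1(ii) and Lemma 2 now give $E_*T\prec n^{1/2}h^{3/2}\varrho\beta$. The summands of $T$ are conditionally independent and $O(R)$. By (T1), and because $h^{3/2}\ge n^{-1/2}$, the same bound holds for $T$. Similarly, $\sum_id_i^2\prec nh^2$. Substituting into (14) proves (13). ∎

### C.5 Completion of the proof

Let $h_1\ge h$ and $|a-a_0|\le h$. Every test function in the definition of $\operatorname{Imb}(a,h_1)$ has $\|V\|_\tau\lesssim h_1^{-1/2}$. By Lemma 1(iii) and Lemma 2,
$$\sqrt{h_1}\operatorname{Imb}(a,h_1)\lesssim B+SR,\qquad SR\prec\varrho n^{-1/2}. \tag{15}$$

**Part (a).** Take $h=n^{-1/4}$ and take expectations in (8). Since $E\tilde D=ED$ and $E\tilde B^2=EB^2$, for every $\epsilon>0$
$$EB^2\lesssim n^\epsilon\{rn^{-1/2}(EB^2)^{1/2}+r/n\}.$$
Thus $EB^2\lesssim n^{2\epsilon}r/n$. Since $r=n^{-1/\{2(p+3)^2\}}$, part (a) follows from (15).

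**Part (b).** Take $h=n^{-\gamma_p}$. Then $(nh^5)^{-1/4}\varrho^{1/2}=\varrho^{1/4}\le r$. If $B\prec\beta$ with $\beta\ge n^{-1/2}$, Lemmas 5 and 6 give
$$B^2\prec r\beta n^{-1/2}. \tag{16}$$
In particular, $B\prec r^{1/2}\beta$.

We may start from $\beta=1$, because $B\le R/h$ by (4). A bounded number of applications of (16) reaches $\beta=n^{-1/2}$. One more gives $B\prec(r/n)^{1/2}$. Now take the maximum over a grid of points $a_0$ with spacing $h$, and apply (15).

**Approximate minimizers.** By (5), $\|e(w)-e\|^2\le D_N(w)-D\le n^{-2}$. The identity (4) holds for every feasible weight vector. Hence $\sqrt{nh_1}\operatorname{Imb}(a,h_1)$ changes by at most $Cn^{-1/2}/h_1\le Cn^{-1/4}$. ∎

## D Proof of Theorem 2

### D.1 Upper bound on $D$

By (6) and $\|U\|_{\mathbb H}^2\lesssim D$,
$$D/2\le\sup_V\big\{\zeta V+\delta(P-P_n)|V|-\delta P|V|-c\|V\|_{\mathbb H}^2\big\}.$$
Write $\zeta=(P_n^{w^*}-\nu_0)-(\nu-\nu_0)$, split the penalty into three parts, and apply (T2) and (T3).

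This reduces the problem to a measure $\xi=n_1^{-1}\sum_{i\le n_1}\varsigma_i\delta_{Z_i'}$, where $n_1\asymp n$ and the $Z_i'$ are independent with a bounded density. It suffices to show, for each $c'>0$, that
$$\xi V\le c'\!\int|V|+S\|V\|_{\mathbb H}\quad\text{for all }V,\qquad ES^2\lesssim n^{-1-1/p}.$$

Let $\mathsf E_j$ average over dyadic covariate cubes of side $2^{-j}$, with $\mathsf E_{-1}=0$. Let $\mathsf E_l'$ average over dyadic dose intervals of length $2^{-l}$. Choose $J$ with $2^{Jp}\asymp n$. For $0\le j\le J$, set
$$l_j=\lceil3(J-j)/2\rceil,\qquad V_j=(\mathsf E_j-\mathsf E_{j-1})\mathsf E'_{l_j}V .$$
The remainder is
$$V-\sum_jV_j=(I-\mathsf E_J)V+\sum_j(\mathsf E_j-\mathsf E_{j-1})(I-\mathsf E'_{l_j})V .$$
By (3), its evaluation at any point has dual norm at most
$$C\Big(2^{-J/2}+\sum_j2^{-(j+l_j)/2}\Big)\lesssim2^{-J/2}.$$
Its contribution to $S$ therefore has second moment $O(2^{-J}/n)$.

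The function $V_j$ is constant on cells $C$ of volume $b_j=2^{-jp-l_j}$. Since $p\ge2$, we have $nb_j\gtrsim2^{(J-j)/2}$. Clip each $\xi(C)$ at $\pm\epsilon_jb_j$, where $\epsilon_j=c''2^{-(J-j)/8}$. Because $\int|V_j|\le2\int|V|$, the clipped parts contribute at most $c'\int|V|$ in total when $c''$ is small.

Given the points, the excesses $x_C$ over the clipping level are independent and symmetric. By (T1),
$$Ex_C^2\le\frac{E\xi(C)^{14}}{(\epsilon_jb_j)^{12}}\lesssim\frac{b_j}n(nb_j\epsilon_j^2)^{-6}\lesssim\frac{b_j}n2^{-3(J-j)/2}.$$
Evaluation of $V_j$ has dual norm $O(2^{-j/2})$. So the functional $V\mapsto\sum_Cx_CV_j(C)$ has mean squared norm $O(n^{-1}2^{-J}2^{-(J-j)/2})$. Summing square roots over $j$ gives $ES^2\lesssim2^{-J}/n$. Hence $ED\lesssim n^{-1-1/p}$.

### D.2 Lower bounds

Partition $\mathcal X$ into cubes $C$ of side $b$. Let $\varphi_C$ be a rescaled copy, supported in $C$, of a fixed nonzero smooth bump with values in $[0,1]$. Scaling and interpolation between integer Sobolev orders give
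$$\Big\|\sum_C\alpha_C\varphi_C\Big\|^2\lesssim b^{-1}\sum_C\alpha_C^2 .$$
By (4), for any fixed smooth function $\psi$ of the dose,
$$\sum_C\Delta(\varphi_C\psi)^2\lesssim D/b .$$

First take $\psi=1$ and $2n\le b^{-p}\lesssim n$. At least half of the cubes contain no source point, and on these $\Delta\varphi_C=-\hat Q\varphi_C$. By independence of the samples, the sum of $\hat Q\varphi_C$ over these cubes exceeds a positive constant with probability tending to one. The Cauchy–Schwarz inequality then gives $D\gtrsim b/n\asymp n^{-1-1/p}$.

Next take $\psi\ne0$, supported in $I$, with $\Pi\psi=0$. Take $nb^p\asymp L$ for a large constant $L$. Then $\sum_C\nu(\varphi_C\psi)^2=o_p(1/n)$.

Expand $n\sum_CP_n(w^*\varphi_C\psi)^2$ as a double sum over units. Its diagonal is at least $c_I-o_p(1)$, where $c_I>0$ does not depend on $L$. Its off-diagonal part is a degenerate U-statistic with variance $O(b^p)$. Thus
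$$n\sum_C\zeta(\varphi_C\psi)^2\ge c_I-o_p(1).$$

Let $N_C$ be the number of source points in $C$. Apply Cauchy–Schwarz within cubes, treating those with $N_C>L^3$ separately:
$$n\sum_C\{(\Delta-\zeta)(\varphi_C\psi)\}^2\lesssim L^3\mathcal R_I+\frac1{nL^3}\sum_CN_C^3 .$$
The last term, which we call $S_L$, has mean $O(1/L)$. Combining these bounds,
$$c_I-o_p(1)\lesssim L^{-1/p}n^{1+1/p}D+S_L+L^3\mathcal R_I .$$
The first two terms on the right have means that tend to zero as $L\to\infty$, uniformly in $n$. So for each $\epsilon>0$ there is $L$ such that $\mathcal R_I\gtrsim c_I/L^3$ with limiting probability at least $1-\epsilon$. ∎

## E Proofs of Theorem 3 and Corollary 1

**The smoother.** Standard local linear calculations give the following with probability tending to one, uniformly on $\mathcal A_0$:

- Each window contains $O(nh)$ doses.
- $L_a(b)=h^{-1}K\{(b-a)/h\}\{f_A(a)^{-1}+o_p(1)\}$, and $L_a(b)$ is $O(h^{-2})$-Lipschitz in each argument.
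- $\sum_il_i(a)\theta(A_i)-\theta(a)=\frac12h^2\theta''(a)\int u^2K+o_p(h^2)$.

**The expansion.** The third term in (2) is $O_p(1)\operatorname{Imb}(a,h)$, even when $\hat\mu$ depends on the outcomes. The fourth term is $O_p(n^{-1/2})$ uniformly, by Lemma 1(i). Theorem 1(b) gives the expansion in part (b). Theorem 1(a) gives the same expansion at a fixed dose for the bandwidths in part (a).

The cap gives $\operatorname{se}(a)^2\lesssim(nh)^{-1}$. Also,
$$\sum_il_i(a)\hat w_i=1+\Delta(L_a)=1+o_p(1),$$
and this sum has $O(nh)$ nonzero terms. Cauchy–Schwarz gives $\operatorname{se}(a)^2\gtrsim(nh)^{-1}$. These bounds are uniform in $a$ for the bandwidths in (b) and (c).

Thus the coefficients $x_i(a)=l_i(a)\hat w_i/\operatorname{se}(a)$ are $O\{(nh)^{-1/2}\}$ and depend only on the design. By the Lipschitz bound, the suprema below may be restricted to a grid of mesh $n^{-3}$, at a cost of $O_p(n^{-1})$.

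**The residuals.** For some $c>0$,
$$\sup_{a\in\mathcal A_0}\frac1{nh}\sum_{|A_i-a|\le h}(\hat\varepsilon_i-\varepsilon_i)^2=O_p(n^{-c}). \tag{17}$$
Indeed, by (3), the squared oscillation of $\mu^*$ on a cube is $O(n^{-1/(2p+2)})$. The squared cube means of the errors, summed over all units, have expectation $O(n^{1/2})$, while $nh\ge n^{3/4}$.

Conditionally on the design, Rosenthal's inequality shows that $\sum_ix_i(a)x_i(b)\{\varepsilon_i^2-\sigma^2(Z_i)\}$ has every $L^q$ norm of order $(nh)^{-1/2}$. A union bound over the grid, followed by (17) and Cauchy–Schwarz, gives
$$\max_{a,b}\Big|\sum_ix_i(a)x_i(b)\{\hat\varepsilon_i^2-\sigma^2(Z_i)\}\Big|=O_p(n^{-c'}) \tag{18}$$
for some $c'>0$. In the setting of (a), the same argument applies at the fixed dose. In particular, $\widehat{\operatorname{se}}/\operatorname{se}=1+O_p(n^{-c'})$.

**Parts (a) and (b).** Lyapunov's theorem, applied conditionally to $\sum_ix_i(a)\varepsilon_i$, proves (a). Bernstein's inequality on the grid gives $\sup_a|\sum_ix_i(a)\varepsilon_i|=O_p(\sqrt{\log n})$, which completes (b).

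**Part (c).** We use three results of Chernozhukov, Chetverikov and Kato (2017, Proposition 2.1; 2015, Theorems 2 and 3).

1. Suppose independent centred vectors $\xi_i\in\mathbb R^d$ have average coordinate variances one. Suppose also that $n^{-1}\sum_iE|\xi_{ij}|^{2+q}\le b^q$ for $q=1,2$, and that $Ee^{|\xi_{ij}|/b}\le2$. Then the Gaussian approximation to $n^{-1/2}\sum_i\xi_i$ has error $O[\{b^2\log^7(dn)/n\}^{1/6}]$ over rectangles.
2. Suppose two centred Gaussian vectors have unit variances and covariances that differ entrywise by at most $u$. Then their maxima are at Kolmogorov distance $O[u^{1/3}\{1\vee\log(d/u)\}^{2/3}]$.
3. Such a maximum falls in a given interval of length $u$ with probability $O(u\sqrt{\log d})$.

Apply the first result conditionally on the design, with coordinates $\pm\sqrt n\,x_i(a)\varepsilon_i$, $b=Ch^{-1/2}$ and $d=O(n^3)$. By (18) and the second result, the conditional law of $\max_a|\sum_ix_i(a)\varepsilon_i|$ and the multiplier law defining $\hat c_\alpha$ are at Kolmogorov distance $o_p(1)$.

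By (b), (18) and $nh^5\log n\to0$, the statistic $\sup_a|\hat\theta(a)-\theta(a)|/\widehat{\operatorname{se}}(a)$ differs from this maximum by $o_p\{(\log n)^{-1/2}\}$. The third result shows that this difference does not affect the limiting coverage. ∎

**Proof of Corollary 1.** Let $g(z)=1(a\in I)\,\sigma^2(z)f_A(a)^{-2}\int K^2$. The expression for $L_a$ and the cap give
$$\int_Inh\operatorname{se}(a)^2da=P_n(\hat w^2g)+o_p(1),\qquad\int_Iv^*(a)\,da=P(w^{*2}g).$$
For smooth $g_1$, we have $P_n\{(\hat w-w^*)g_1\}=(\Delta-\zeta)g_1=o_p(1)$. Since the weights are bounded, approximation in $L^1(P)$ extends this to $g_1=w^*g$. The difference of the two integrals is therefore
$$P_n\{(\hat w-w^*)^2g\}+o_p(1)\ge c\,\mathcal R_I+o_p(1),$$
and Theorem 2 applies. ∎
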